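\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Mom}{\mathsf M}
\newcommand{\calD}{\mathcal D}
\newcommand{\calN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Anchor Budget of Federated Learning\\ for Mixed Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much data the large (anchor) clients of a federated system must hold in order to learn a mixture of $k$ regressions. The algorithm of Su, Xu and Yang uses many clients with two data points and anchors with $\tilde O(k^2)$ data points in total. We show that if the small clients have $r$ or $r+1$ points, with $r$ even, then the minimax anchor budget in high dimension is $\tilde\Theta(k^{r/(r-1)})$. Here the clusters have equal weights, and the noise is conditionally centered with polylogarithmic variance. Thus $k^2$ is optimal for two points per client, a third point does not help, and a fourth lowers the budget to $k^{4/3}$. The matching estimator, which is not computationally efficient, allows cluster-dependent sub-Gaussian features and pools anchors that belong to \emph{different} clusters. Its analysis also shows that, in any dimension, the largest number of well-separated decompositions of a tensor into $r$-th powers of $k$ vectors in the unit ball is $\exp(\tilde\Theta(k^{r/(r-1)}))$.
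\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{MMR17}, models are trained on data that remain with the clients. Clients differ in the model that generates their data and in how much data they have. Typically most of them hold a handful of points, and only a few hold many. Mixed regression is a standard way to study both effects \cite{GCYR20,KSS20,SXY22}: each client belongs to one of $k$ hidden clusters, and each cluster has its own regression vector in $\R^d$.

Su, Xu and Yang \cite{SXY22} gave a two-phase algorithm for this problem that converges from any initialization. Its first phase produces a coarse estimate of every model from two resources. With clusters of comparable weight, these are $\tilde O(dk^2)$ \emph{light} clients with two points each, and $\tilde O(k)$ \emph{anchor} clients with $\tilde O(k)$ points each. Anchors are the scarce resource, and we call the total number of points they hold the \emph{anchor budget}. The budget in \cite{SXY22} is $\tilde O(k^2)$. The algorithms of \cite{KSS20,JSK23} use smaller anchors but more of them, and their budget is again $\tilde O(k^2)$.

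All three algorithms use the light clients to find a $k$-dimensional subspace, in which $k^2$ unknowns remain. This count is not a lower bound, because light clients may reveal more than a subspace. In this work we ask how small the budget can be when the light clients are used in the best possible way.

A second count suggests an answer. Clients with $r$ points reveal the moments of the mixture up to order $r$. If the models lie in $D$ dimensions, these are about $D^r$ equations for $kD$ unknowns. The deficit is largest at $D\asymp k^{1/(r-1)}$, where it has order $k^{r/(r-1)}$. Such a count concerns generic mixtures only. Structured ones, such as rotated spherical designs, remain ambiguous in much higher dimension. We prove that the count nevertheless gives the worst-case answer.

\paragraph{Contributions}
Fix an even integer $r\ge2$. Our results are the following.
\begin{itemize}
\item We prove that every estimator needs an anchor budget of $\tilde\Omega(k^{r/(r-1)})$ when the light clients have at most $r+1$ points and $d\ge k^{1/(r-1)}$. At noise variance $O(\log(dk))$, this holds for any polynomial number of light clients. We also give versions for Gaussian noise, and we show that $\Omega(dk^2)$ light clients are needed. With $r=2$, these bounds match both resources of \cite{SXY22} up to logarithmic factors.
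\item We construct an estimator that recovers every model with budget $\tilde O(k^{r/(r-1)})$. For $r\ge4$, the anchors of other clusters remove most of the ambiguity left by the moments, and each anchor only has to resolve the rest. The proof is a multiscale pinning argument. It also determines the metric entropy of the set of positive decompositions of a tensor.
\end{itemize}

\section{Related Work}

\noindent{\bf Light and Anchor Clients:}
Kong et al.\ \cite{KSS20} introduced the two-tier design for isotropic features, with $\tilde O(k^{3/2})$ anchors of size $\tilde O(\sqrt k)$. They remark that their total is information-theoretically necessary. We know of no proof of this that accounts for the light clients. Our results confirm it for light clients with two or three points, in the sense of Theorem~\ref{thm:lower}, and show that it fails from four points on. Jain et al.\ \cite{JSK23} obtained the same sizes for heterogeneous and heavy-tailed features. Sum-of-squares methods \cite{KSKO20,DKK25} reduce the size of each anchor to $k^{o(1)}$ or a small power of $k$. They use many more anchors and do not reduce the budget.

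\noindent{\bf Mixed Regression without Anchors:}
With Gaussian features, single data points already reveal moments of every order. This allows learning without anchors \cite{LL18,DK20}. For standard Gaussian features, density estimation and noiseless parameter recovery are possible in polynomial time \cite{DK24,CQW26}. These methods rely on Gaussian features, which \cite{SXY22} and our upper bound do not assume.

\noindent{\bf Ambiguity of Moments:}
The closest structural result is due to Diakonikolas and Kane \cite{DK20}. They showed that the $r$-th moments of a $k$-atomic measure confine its atoms to a set with a cover of size $\exp(\tilde O(k^{2/r}))$. Regev and Vijayaraghavan \cite{RV17} used the pigeonhole principle to find separated mixtures with matching moments, and our lower bound starts from a similar count. Its Gaussian version uses the moment expansion of the $\chi^2$-divergence, as in \cite{WY20,BNR20}.

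\noindent{\bf Pinning and Localization:}
Revealing a random number of observations makes the remaining ones nearly independent in pairs \cite{Mon08,RT12}. Observing a vector in Gaussian noise bounds its posterior fluctuation in each fixed direction \cite{Eld20,EM22}. We use both facts. The new step is to combine them with a moment constraint through a clipped statistic.

\section{Problem Formulation}\label{sec:model}

A parameter server (PS) is connected to independent clients with deterministic sample sizes $n_i$, and $N=\sum_in_i$. Each client has a hidden label in $[k]$, equal to $j$ with probability $p_j\ge p_{\min}$. Given the label $j$, its data points $(x,y)\in\R^d\times\R$ are independent and satisfy
\begin{equation}\label{eq:model}
y=\ip{x}{\theta_j^*}+\zeta,\qquad \E[\zeta\mid x]=0,\qquad \E[xx^\top]=\Sigma_j,\qquad \alpha I\preceq\Sigma_j\preceq\beta I .
\end{equation}
Here $x$ is the feature vector written $\phi(x)$ in \cite{SXY22}. Features and noise are sub-Gaussian: for all $t\ge1$ and all unit vectors $u$,
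\[
\|\ip xu\|_{L_t}\le K\sqrt t,\qquad \|\zeta\|_{L_t}\le\sigma\sqrt t .
\]
Their laws are otherwise unknown. We fix the scale by $\|\theta_j^*\|\le1$, and we assume $\|\theta_j^*-\theta_{j'}^*\|\ge\Delta$ for $j\ne j'$. The goal is the coarse guarantee of \cite[Theorem 1]{SXY22},
\begin{equation}\label{eq:goal}
\dist(\hat\theta,\theta^*)\triangleq\min_{\pi}\max_{j\in[k]}\|\hat\theta_{\pi(j)}-\theta_j^*\|\le\epsilon\Delta,
\end{equation}
where $\pi$ ranges over permutations. This is the initialization that their second phase requires.

Let $r\ge2$ be even. There are $m$ \emph{light} clients, each with $r$ or $r+1$ points. All other clients are \emph{anchors}, and the anchor budget $N_H$ is the sum of their sample sizes. We treat $r,\epsilon,\Delta$, $\alpha\le1\le\beta$ and $K\ge1$ as constants. The noise level is kept explicit through $\tau\triangleq1+\sigma$. An estimator may use these parameters, as well as $k$ and $p_{\min}$.

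\noindent{\bf Notations:}
We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\Ball$ for the unit ball of $\R^d$, and $\|X\|_{L_t}=(\E|X|^t)^{1/t}$. Entropy $H$, mutual information $I$ and divergence $\KL$ are in nats. The symbols $O(\cdot)$ and $\lesssim$ hide factors that depend only on the constants above. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log(1/(p_{\min}\delta))$, where $\delta$ is the failure probability.

\section{Main Results}

\subsection{A lower bound on the anchor budget}\label{sec:lower}

The hard instances have equal weights, $\Delta=1$, and features $x\sim\calN(0,I_d)$ in every cluster. We consider two known noise models, both of which satisfy the assumptions of Section~\ref{sec:model}. Let $u=\ip x{\theta_j^*}$.
\begin{itemize}
\item \emph{Gaussian noise:} $\zeta\sim\calN(0,\sigma^2)$ is independent of $x$.
\item \emph{Rounding noise:} if $|u|\le\sigma/2$, then $y=\pm\sigma/2$ with probability $1/2\pm u/\sigma$. Otherwise $y=u$.
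\end{itemize}
Apart from the rare overflow, the second is the linear probability model for binary feedback.

\begin{theorem}\label{thm:lower}
There are constants $c,k_0>0$, depending only on $r$, such that the following holds. Let $k\ge k_0$ be even, $d\ge25\log k$, $\sigma\ge6$, and
\[
D=\Big\lfloor\min\Big\{d,\ \Big(\frac{k}{200\log k}\Big)^{1/(r-1)}\Big\}\Big\rfloor .
\]
Suppose that $N_H\le c\,\sigma^2kD$ and that one of the following holds:
\begin{itemize}
\item[(a)] the noise is rounding noise and $\sigma^2\ge16\log(Nk)$;
\item[(b)] the noise is Gaussian and $m\le c\,\sigma^{2r+4}k^2D$;
\item[(c)] the noise is Gaussian, and the estimator receives the exact moments $\sum_jp_j(\theta_j^*)^{\otimes t}$, $t\le r+1$, in place of the light clients' data.
\end{itemize}
Then every estimator has $\Prob\{\dist(\hat\theta,\theta^*)\le\Delta/4\}<1/2$ on some instance. Furthermore, under Gaussian noise the same conclusion holds whenever $N_H\le c\,\sigma^2kd$ and $m\le c\,\sigma^4dk^2$.
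\end{theorem}

The theorem applies however the budget is divided among the anchors. For $r=2$ and $d\ge k$, part (a) gives $N_H\gtrsim k^2$. So with $\tilde O(k)$ anchors, the anchor size $\tilde\Omega(k)$ of \cite{SXY22} cannot be reduced by a polynomial factor. The last assertion says that their $\tilde O(d/p_{\min}^2)$ light clients are also needed, unless the anchors hold order $d$ points per cluster. The proof is in Appendix~\ref{app:lower}.

\begin{remark}[Scope of the lower bound]
Part (a) allows any polynomial number of light clients. In exchange, the law of the noise depends on $x$, and $\sigma/\Delta$ has order $\sqrt{\log(Nk)}$, whereas \cite{SXY22} state their results for $\sigma/\Delta=O(1)$. The other assertions use independent noise and allow constant $\sigma$. Part (c) models algorithms that use light clients only to estimate such moments, as the first phase of \cite{SXY22} does. Some limit on $m$ is unavoidable in part (b), since the Gaussian model is identifiable from single points. We do not claim a lower bound for unrestricted estimators when $\sigma$ is constant and $m$ is an arbitrary polynomial.
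\end{remark}

\subsection{Moment descent with pooled anchors}\label{sec:upper}

At a point $\theta\in\Ball$, define the scaled gradient of a data point by $g=(y-\ip x\theta)x/(2\beta)$. Its mean in cluster $j$ is
\begin{equation}\label{eq:atoms}
v_j=\Sigma_j(\theta_j^*-\theta)/(2\beta)\in\Ball .
\end{equation}
As in \cite{LL18,SXY22}, an anchor can descend to its own model if it can estimate its own $v_j$ to small constant accuracy. We isolate this task. Write $p=p_{\min}$ and $q=\lceil r+\log(2r/p)\rceil$.

\begin{definition}\label{def:config}
Consider atoms $v_1,\dots,v_k\in\Ball$ with weights $p_j\ge p$ summing to one. One atom, denoted $v$, is the \emph{target}. A \emph{probe of strength $\ell$} draws a hidden label $J$ from the weights and returns $Y=(Y^1,\dots,Y^r)$, where $Y^b=v_J+\xi^b$. Given $J$, the $\xi^b$ are independent and centered, have Lebesgue densities, and satisfy $\|\ip{\xi^b}u\|_{L_q}\le\sqrt{q/\ell}\,\|u\|$ for all $u$.

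A \emph{schedule} consists of strengths $0<\ell_0\le\dots\le\ell_S$ and positive integers $h_0,\dots,h_{S-1}$. The observation $W$ consists of independent probes, $h_s$ of strength $\ell_s$ for each level $s<S$. A \emph{configuration} $\omega$ specifies the atoms, the weights, the target, and the noise laws of each probe. Its moment form is $\Mom_\omega(u)=\sum_jp_j\ip u{v_j}^r$.
\end{definition}

The light clients will estimate $\Mom_\omega$, and \emph{helper} anchors will supply the probes. Most probes come from clusters other than the target's. The next proposition shows that they are useful all the same.

\begin{proposition}[Decoder]\label{prop:decoder}
Fix a schedule. Put $\rho_s=\sqrt{\ell_{s+1}/h_s}$ for $s<S$, and $\rho_S=1$. Let $\Omega$ be a family of configurations such that $\sup_{u\in\Ball}|\Mom_\omega(u)-\Mom_{\omega'}(u)|\le\eta$ for all $\omega,\omega'\in\Omega$. Let $Z\sim\calN(\sqrt{\ell_0}\,v,I_d)$ be independent of $W$. Then there is a measurable map $\Psi$ with values in $\Ball$ such that, for every $\omega\in\Omega$,
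\begin{equation}\label{eq:decoder}
\E_\omega\|\Psi(W,Z)-v\|^2\le\sum_{s=0}^S\left[11\sqrt{\frac q{\ell_s}}\Big(2+\frac{\rho_s}p\Big)^{1/r}+2\Big(\frac\eta p\Big)^{1/r}\right].
\end{equation}
\end{proposition}

For a large constant $C_0$, set $\Lambda=C_0q^6$ and $\eta=p/(C_0q)^r$. We use the schedule
\begin{equation}\label{eq:schedule}
S=\Big\lceil\frac{r-2}{r(r-1)}\log_2\frac1p\Big\rceil,\qquad
\ell_s=2^s\Lambda p^{-1/(r-1)},\qquad
h_s=\big\lceil2^{-s(r-1)}/p\big\rceil .
\end{equation}
The vector $Z$ is not observed. However, it carries only $O(\ell_0)$ nats, so the PS can try $e^{O(\ell_0)}$ random values in its place, as in channel simulation \cite{HJMR10}. This produces a list of candidates for $v$. A \emph{seed} anchor from the target's cluster then selects from the list with $O(\tau^2\ell_0)$ points. Algorithm~\ref{alg:main} gives the procedure. Its remaining parameters are fixed in Appendix~\ref{app:upper}.

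\begin{algorithm}[htb]
\caption{Moment descent with pooled anchors}\label{alg:main}
The PS takes $n_0$ seed anchors, and each seed $i$ sets $\theta_i=0$. Repeat Steps 1 and 2 for $T$ rounds.
\begin{enumerate}
\item Run $Q$ trials, each with new light clients, new helpers, and unused points of the seeds. In a trial, do the following for each seed $i$, with all gradients evaluated at $\theta_i$.
\begin{enumerate}
\item The light clients estimate the moment form. The PS takes the decoder $\Psi$ for the family of configurations consistent with this estimate.
\item For each $s<S$, each of $h_s$ helpers reports $r$ averages of $O(\tau^2\ell_s)$ gradients, adding independent $\calN(0,I_d/(4\ell_s))$ noise to each. These reports form $W$.
\item The PS lists $\Psi(W,z)$ for $\lceil20e^{\ell_0}\rceil$ independent vectors $z\sim\calN(0,I_d)$.
\item The seed selects the list element closest to an average of $O(\tau^2\ell_0)$ of its own gradients.
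\end{enumerate}
\item Each seed combines its $Q$ selections into $\hat v_i$ by a majority rule. It replaces $\theta_i$ by the projection of $\theta_i+2\hat v_i$ onto $\Ball$.
\end{enumerate}
The PS groups the seeds whose iterates are within $\Delta/2$ and outputs one iterate per group.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,1/4)$ be fixed and $\delta\in(0,1/2)$. There is an estimator that achieves \eqref{eq:goal} with probability at least $1-\delta$ on every instance of Section~\ref{sec:model}. It uses $m=\tilde O(\tau^{2r}d/p_{\min}^2)$ light clients and $\tilde O(1/p_{\min})$ anchors of prescribed sizes, with
\[
N_H=\tilde O\Big(\frac{\tau^2}{p_{\min}}\min\big\{d,\ p_{\min}^{-1/(r-1)}\big\}\Big).
\]
No anchor has more than $\tilde O(\tau^2p_{\min}^{-2/r})$ points. If instead all anchors must have the same size, then $\tilde O(\tau^2p_{\min}^{-(r+2)/r^2})$ points each suffice.
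\end{theorem}

Under \eqref{eq:schedule} the helper sizes follow a power law: doubling the size divides the number of helpers by $2^{r-1}$. The optimal budget is therefore attained by heavy-tailed local data sizes. We do not know whether this imbalance is necessary. For $r=4$ and equal weights, our budget with anchors of equal size is $\tilde O(k^{11/8})$, against $\tilde O(k^{4/3})$.

\begin{remark}[Comparison to previous work]
In \cite{SXY22} each anchor descends without help from other anchors, and in \cite{KSS20,JSK23} anchors are pooled within a cluster. One could exploit $r$-point clients by letting each anchor search the cover of \cite{DK20}. This leads to $\tilde O(k^{2/r})$ points per cluster. Theorem~\ref{thm:upper} needs $\tilde O(k^{1/(r-1)})$ points per cluster on average, which is polynomially fewer for every $r\ge4$. On the other hand, the algorithms of \cite{SXY22,KSS20,JSK23} run in polynomial time. Our decoder comes from a minimax theorem and our list is exponentially long, so Theorem~\ref{thm:upper} is an information-theoretic result.
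\end{remark}

\begin{proof}[Proof Sketch of Proposition~\ref{prop:decoder}]
Put a prior on $\Omega$, and imagine observing $v$ in Gaussian noise at strengths $\ell_0,\ell_1,\dots$. Let $w$ be the change in the posterior mean of $v$ between strengths $\ell_s$ and $\ell_{s+1}$. If $w$ has constant length, then the target contributes order $p$ to $\Mom_\omega(w)$. An independent posterior sample $\omega'$ has the same moment form up to $\eta$, but its atoms have inner products $\tilde O(\ell_s^{-1/2})$ with $w$. Clipping inner products at that level thus removes order $p$ from $\Mom_\omega(w)$ and almost nothing from $\Mom_{\omega'}(w)$. Hence one new probe distinguishes $\omega$ from $\omega'$ with advantage $\tilde\Omega(p\ell_s^{r/2})$. Pinning bounds this advantage by $\rho_s$. So $w$ is short once $h_s\ell_s^r\gg\ell_{s+1}/p^2$. The full proof is in Appendix~\ref{app:decoder}.
\end{proof}

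\subsection{The optimal budget}\label{sec:optimal}

Take $p_{\min}=1/k$ and $\Delta=1$. Let $N_H^*$ be the smallest budget for which some choice of anchor sizes and some estimator achieve $\dist(\hat\theta,\theta^*)\le\Delta/4$ with probability at least $2/3$ on every instance. The two theorems above determine it.

\begin{theorem}\label{thm:sharp}
Let $k\ge k_0$ be even and $d\ge25\log k$. There is a constant $C$ such that, whenever $C\tau^{2r}dk^2\log^Ck\le m\le e^{\sigma^2/32}$,
\[
N_H^*=\tilde\Theta\big(\sigma^2k\min\{d,\ k^{1/(r-1)}\}\big).
\]
\end{theorem}

The range of $m$ includes any given large polynomial in $dk$ once $\sigma^2$ is a large multiple of $\log(dk)$. By Theorem~\ref{thm:lower}(b), the same formula holds in the purely Gaussian model if the upper limit on $m$ is replaced by $c\,\sigma^{2r+4}k^2D$.

The exponent also has a geometric meaning, with no statistical model involved.

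\begin{theorem}\label{thm:count}
Fix $\epsilon\in(0,1/4]$. Let $\mathsf N_r(k)$ be the largest size, over all dimensions $d$, of a family of tuples $(v_1,\dots,v_k)\in\Ball^k$ that have the same tensor $\sum_jv_j^{\otimes r}$ and are pairwise more than $\epsilon$ apart in $\dist$. Then
\[
\log\mathsf N_r(k)=\tilde\Theta\big(k^{r/(r-1)}\big),
\]
where $\tilde\Theta$ hides powers of $\log k$.
\end{theorem}

Applying the cover of \cite{DK20} to each atom gives the exponent $1+2/r$. Theorem~\ref{thm:count} replaces it by the exponent of the generic parameter count. Both theorems are proved in Appendix~\ref{app:rest}.

\appendix

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{The prior and its information bounds}

Let $k'=k/2$. Draw $\vartheta_1,\dots,\vartheta_{k'}$ independently and uniformly from the cube $\{\pm D^{-1/2}\}^D$, placed in the first $D$ coordinates of $\R^d$. Write $\Theta=(\vartheta_j)_{j\le k'}$, and let the $k$ models be $\pm\vartheta_j$. For large $k_0$ we have $D\ge24\log k$. This subsection uses only $24\log k\le D\le d$.

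By Hoeffding's inequality, $\Prob\{|\ip{\vartheta_j}{\vartheta_l}|>1/2\}\le2e^{-D/8}$ for $j\ne l$. So the models are $1$-separated with probability at least $1-1/k$.

Two cube points in a ball of radius $1/4$ have inner product at least $7/8$. Such a ball therefore contains $\vartheta_j$ with probability at most $e^{-49D/128}\le e^{-3D/8}$. It follows that, for every fixed $\hat\theta$,
\begin{equation}\label{eq:smallball}
\Prob\{\dist(\hat\theta,\theta^*)\le1/4\}\le(ke^{-3D/8})^{k'}\le e^{-kD/8}.
\end{equation}

For $t\in\{0,r\}$, let $U_t$ list the sums $\sum_{j\le k'}\prod_{a\in A}\vartheta_{ja}$ over all $A\subseteq[D]$ with $1\le|A|\le t$. Thus $U_0$ is empty. The list $U_r$ has at most $D^r$ entries, each with at most $k'+1\le k$ possible values. Hence
\begin{equation}\label{eq:entropy}
U_r\text{ takes at most }\exp(D^r\log k)\text{ values.}
\end{equation}
Moreover, $U_t$ determines $\frac1k\sum_jP(\theta_j^*)$ for every polynomial $P$ of degree at most $t+1$. Indeed, monomials of odd degree cancel by symmetry, and those of even degree reduce on the cube to multilinear monomials of degree at most $t$.

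Let $\calD_i$ be the data of client $i$, and let $\calD$ be all the data.

\begin{lemma}\label{lem:round}
Under rounding noise with $\sigma^2\ge16\log(Nk)$,
\[
I(\Theta;\calD)\le H(U_r)+\log2+D+4N_H/\sigma^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Under Gaussian noise with $\sigma\ge6$, and for $t\in\{0,r\}$, every client satisfies $I(\Theta;\calD_i\mid U_t)\le n_i/(2\sigma^2)$. Every light client also satisfies $I(\Theta;\calD_i\mid U_t)\le C_r\sigma^{-2t-4}/k$, where $C_r$ depends only on $r$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Fano's inequality in the following form. If each fixed output is correct with prior probability at most $\pi_0$, and the input has mutual information $I$ with the parameter, then every estimator is correct with probability at most $(I+\log2)/\log(1/\pi_0)$.

Suppose that $I\le kD/40$. By \eqref{eq:smallball}, the success probability under the prior is then at most $1/4$ for large $k_0$. Conditioned on $1$-separation it is below $1/2$, so the same is true for some separated instance. It remains to bound $I$.

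By \eqref{eq:entropy} and the choice of $D$, we have $H(U_r)\le kD/200$. In case (a), Lemma~\ref{lem:round} gives $I\le kD/200+\log2+D+4ckD$. This is at most $kD/40$ for small $c$ and large $k_0$.

Under Gaussian noise, the clients are independent given $\Theta$, so Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:gaussinfo}
I(\Theta;U_t,\calD)\le H(U_t)+\sum_iI(\Theta;\calD_i\mid U_t)\le H(U_t)+\frac{N_H}{2\sigma^2}+\frac{C_rm}{\sigma^{2t+4}k}.
\end{equation}
With $t=r$ and $c$ small, this proves case (b). Case (c) follows by setting $m=0$, because the moments given to the estimator are functions of $U_r$. For the last assertion, use the same prior with $d$ in place of $D$, and apply \eqref{eq:gaussinfo} with $t=0$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Let $X$ and $y$ collect all features and all responses. Let $O$ be the indicator that $|\ip x{\vartheta_j}|>\sigma/2$ for some feature vector $x$ and some $j$. It is a function of $(X,\Theta)$, and $\Prob\{O=1\}\le Nke^{-\sigma^2/8}\le1/k$. Since $X$ is independent of $\Theta$,
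\[
I(\Theta;\calD)=I(\Theta;y\mid X)\le H(U_r)+\log2+I(\Theta;y\mid X,U_r,O).
\]
The event $O=1$ contributes at most $\frac1k\cdot k'D\log2\le D$ to the last term.

On the event $O=0$, a light client with features $x_1,\dots,x_n$ gives the responses $y_1,\dots,y_n\in\{\pm\sigma/2\}$ with probability
\[
\frac1k\sum_{j=1}^k\prod_{b=1}^n\Big(\frac12+\frac{2y_b\ip{x_b}{\theta_j^*}}{\sigma^2}\Big).
\]
As $n\le r+1$, this law is a function of $(X,U_r)$. Take as reference measure the product of these laws over the light clients, and of fair signs for all anchor responses. Mutual information is at most the expected divergence from any such reference. The light clients contribute zero. A coin with probabilities $1/2\pm u/\sigma$ has divergence at most $4u^2/\sigma^2$ from a fair coin. By convexity in the hidden labels, and since $\E\ip x{\theta_j^*}^2=1$, the anchors contribute at most $4N_H/\sigma^2$. \qed

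\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $n=n_i$, let $X$ be the client's $n\times d$ feature matrix, and put $a_j=X\vartheta_j/\sigma$. Then $\sigma^2\|a_j\|^2\sim\chi^2_n$. Given $(\Theta,X)$, the response vector divided by $\sigma$ has density
\[
f(z)=\frac1{k'}\sum_{j\le k'}e^{-\|a_j\|^2/2}\cosh\ip{a_j}z
\]
with respect to $\gamma=\calN(0,I_n)$. Let $\bar f=\E[f\mid U_t,X]$. The information to be bounded is $\E\,\KL(f\|\bar f)$. It is at most $\E\,\KL(f\|1)\le\E\|a_1\|^2/2$, which proves the first claim.

For the second claim, put $A=\E[\frac1{k'}\sum_j\|a_j\|^2\mid U_t,X]$. Jensen's inequality gives $\bar f\ge e^{-A/2}$ and $\E e^A\le(1-2/\sigma^2)^{-n/2}\lesssim1$. The functions $e^{\ip az-\|a\|^2/2}$ and $e^{\ip{a'}z-\|a'\|^2/2}$ have inner product $\sum_s\ip a{a'}^s/s!$ in $L_2(\gamma)$. Writing $G_s=\frac1{k'}\sum_ja_j^{\otimes s}$, we obtain
\[
\KL(f\|\bar f)\le\int\frac{(f-\bar f)^2}{\bar f}\,d\gamma
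\le e^{A/2}\sum_{s\text{ even}}\frac{\|G_s-\E[G_s\mid U_t,X]\|^2}{s!}.
\]
The terms with $s\le t$ vanish. In the others, replacing $\E[G_s\mid U_t,X]$ by $\E[G_s\mid X]$ can only increase the expectation, because $A$ is a function of $(U_t,X)$.

Given $X$, the tensor $G_s$ is an average of $k'$ i.i.d.\ terms. Centered i.i.d.\ vectors satisfy $\E\|\sum_{j\le k'}\xi_j\|^4\le3k'^2\,\E\|\xi_1\|^4$. Therefore
\[
\E\|G_s-\E[G_s\mid X]\|^4\le\frac{48}{k'^2}\,\E\|a_1\|^{4s}\le\frac{48}{k'^2}\Big(\frac{n+4s}{\sigma^2}\Big)^{2s}.
\]
By the Cauchy--Schwarz inequality and $(n+4s)^s/s!\le e^{n/4}(4e)^s$,
\[
\E\,\KL(f\|\bar f)\lesssim\frac1k\sum_{s\ge t+2}\Big(\frac{4e}{\sigma^2}\Big)^s\lesssim\frac1{\sigma^{2t+4}k},
\]
where the last step uses $\sigma\ge6$. \qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

Set
\[
\varepsilon=\frac{\alpha\epsilon\Delta}{24\beta},\quad
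T=\Big\lceil\frac\beta\alpha\log\frac4{\epsilon\Delta}\Big\rceil,\quad
n_0=\Big\lceil\frac1p\log\frac{2k}\delta\Big\rceil,\quad
Q=\Big\lceil3\log\frac{2n_0T}\delta\Big\rceil .
\]
For anchors of equal size, we replace \eqref{eq:schedule} by
\begin{equation}\label{eq:balanced}
S=1,\qquad\ell_0=\Lambda p^{-(r+2)/r^2},\qquad\ell_1=\Lambda p^{-2/r},\qquad h_0=\lceil1/p\rceil .
\end{equation}

\paragraph{Accuracy of the decoder.}
Both schedules have $S+1\le q$, $\ell_s\ge\Lambda$ and $\ell_S\ge\Lambda p^{-2/r}$. Substitution shows that $\rho_s^2/(p^2\ell_s^r)\le2\Lambda^{1-r}$ for all $s\le S$. Each summand in \eqref{eq:decoder} is therefore at most $44\sqrt q\,\Lambda^{-1/4}+2/(C_0q)$. For a large constant $C_0$, this gives
\begin{equation}\label{eq:risk}
\E_\omega\|\Psi(W,Z)-v\|^2\le46\,C_0^{-1/4}\le\varepsilon^2/200 .
\end{equation}

\paragraph{One trial.}
Condition on the labels of the seeds and on all earlier rounds, and fix a seed. Its iterate determines the atoms \eqref{eq:atoms}, and its label determines the target $v$. We show that one trial selects a point within $2\varepsilon$ of $v$ with probability at least $0.96$.

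For a unit vector $u$, the variable $\ip gu$ is a product of two sub-Gaussian variables, so $\|\ip gu\|_{L_t}\lesssim\tau t$. By Bernstein's inequality \cite[Section 2.8]{Ver18}, an average $\bar g$ of $n$ gradients from cluster $j$ satisfies
\begin{equation}\label{eq:bernstein}
\|\ip{\bar g-v_j}u\|_{L_t}\lesssim\tau\sqrt{t/n},\qquad1\le t\le n .
\end{equation}

\emph{Step (a).} By polarization, a homogeneous polynomial $P$ of degree $r$ is Lipschitz on $\Ball$ with constant $O(\sup_\Ball|P|)$. So there is a net $\mathcal U\subset\Ball$ of size $e^{O(d)}$ with $\sup_\Ball|P|\le2\max_{\mathcal U}|P|$ for all such $P$. A light client with gradients $g_1,\dots,g_r$ provides the statistic $\prod_b\ip u{g_b}$. It has mean $\Mom_\omega(u)$ and second moment $O(\tau^{2r})$.

Form $O(d)$ groups of $O(\tau^{2r}/\eta^2)$ light clients. For each $u\in\mathcal U$, let $\hat\Mom(u)$ be the median of the group means, rounded to a multiple of $\eta/8$. By Chebyshev's and Hoeffding's inequalities, $\max_{\mathcal U}|\hat\Mom-\Mom_\omega|\le\eta/4$ with probability at least $0.99$. Let $\Omega$ be the family of all configurations that satisfy this inequality. It meets the hypothesis of Proposition~\ref{prop:decoder}. Since $\hat\Mom$ has countably many values, we can fix a decoder for each in advance, taking $\Psi=0$ if $\Omega$ is empty.

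\emph{Step (b).} Since $\ell_s\ge q$, the bound \eqref{eq:bernstein} shows that an average of $O(\tau^2\ell_s)$ gradients has $L_q$ error at most $\frac12\sqrt{q/\ell_s}$ in every unit direction. The added Gaussian noise obeys the same bound and provides a density. So the reports are probes, and they are independent of $\hat\Mom$. When Step (a) succeeds, the true configuration lies in $\Omega$ and \eqref{eq:risk} applies.

\emph{Step (c).} Let $E_W=\{z:\|\Psi(W,z)-v\|\le\varepsilon\}$. Apply Markov's inequality twice to \eqref{eq:risk}. With probability at least $0.99$ over $W$, the set $E_W$ has measure at least $1/2$ under $\calN(\sqrt{\ell_0}v,I_d)$. The density of this law with respect to $\calN(0,I_d)$ has second moment at most $e^{\ell_0}$. By the Cauchy--Schwarz inequality, $E_W$ then has standard Gaussian measure at least $e^{-\ell_0}/4$. So with probability at least $1-e^{-5}\ge0.99$, the list $\mathcal L$ contains a point $a^*$ with $\|a^*-v\|\le\varepsilon$.

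\emph{Step (d).} The seed's average $\bar g$ is independent of $\mathcal L$. The selected point $\hat a$ satisfies
\[
\|\hat a-v\|^2\le\|a^*-v\|^2+2\ip{\hat a-a^*}{\bar g-v}\le\varepsilon^2+4\max_{a\in\mathcal L}|\ip a{\bar g-v}| .
\]
By \eqref{eq:bernstein} with $t=\ell_0+4\ge\log|\mathcal L|$, the maximum has expectation $O(\tau\sqrt{\ell_0/n})$. With $n=O(\tau^2\ell_0)$ points, it is at most $\varepsilon^2/2$ with probability at least $0.99$. Then $\|\hat a-v\|\le2\varepsilon$, as claimed.

\paragraph{Descent.}
The majority rule, which goes back to \cite{NY83}, returns a selection that lies within $4\varepsilon$ of more than half of the $Q$ selections, and returns $0$ if there is none. If more than half of the trials succeed, then such a selection exists and is within $6\varepsilon$ of $v$. The trials are conditionally independent, so this fails with probability at most $e^{-0.4Q}\le\delta/(2n_0T)$. Hence, with probability at least $1-\delta/2$, it holds for all seeds in all rounds.

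For a seed in cluster $j$, we have $\theta+2v_j-\theta_j^*=(I-\Sigma_j/\beta)(\theta-\theta_j^*)$. Projection onto $\Ball$ does not increase the distance to $\theta_j^*$. So the error $e_t$ after $t$ rounds satisfies $e_{t+1}\le(1-\alpha/\beta)e_t+12\varepsilon$, and
\[
e_T\le e^{-T\alpha/\beta}+12\varepsilon\beta/\alpha\le\epsilon\Delta .
\]
Every cluster contains a seed with probability at least $1-ke^{-pn_0}\ge1-\delta/2$. As $\epsilon<1/4$, two final iterates are within $\Delta/2$ exactly when their seeds share a cluster. This proves \eqref{eq:goal}.

\paragraph{Resources.}
There are $TQ=\tilde O(1)$ trials. Each uses $O(d\tau^{2r}/\eta^2)=\tilde O(\tau^{2r}d/p^2)$ light clients, which are shared by all seeds, as are the helpers. Under \eqref{eq:schedule}, every $s<S$ satisfies $2^{s(r-1)}\le1/p$ and $\ell_s\le\Lambda p^{-2/r}$. Hence $h_s\le2\cdot2^{-s(r-1)}/p$, and
\begin{equation}\label{eq:budget}
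\sum_{s<S}h_s\ell_s\le2S\ell_0/p=\tilde O\big(p^{-r/(r-1)}\big).
\end{equation}
Seeds and helpers thus number $\tilde O(1/p)$ and hold $\tilde O(\tau^2p^{-r/(r-1)})$ points in total. None holds more than $\tilde O(\tau^2p^{-2/r})$. Under \eqref{eq:balanced}, there are $\tilde O(1/p)$ anchors and each needs $\tilde O(\tau^2\ell_0)$ points.

Finally, if $d\le p^{-1/(r-1)}$, we replace each trial by the average of $O(\tau^2d)$ of the seed's own gradients. By Chebyshev's inequality this has the same guarantee, and the budget is $\tilde O(\tau^2d/p)$. \qed

\subsection{Proof of Proposition~\ref{prop:decoder}}\label{app:decoder}

\paragraph{Reduction to a prior.}
We use the following minimax theorem \cite{Fan53}. Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If a real function on $\mathcal X\times\mathcal Y$ is convex and lower semicontinuous in its first argument and concave in its second, then its $\min_{\mathcal X}\sup_{\mathcal Y}$ equals its $\sup_{\mathcal Y}\min_{\mathcal X}$.

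Every law of $(W,Z)$ has a density with respect to the standard Gaussian measure $\gamma$ on the sample space. Let $\mathcal X$ be the set of $\Ball$-valued maps in $L_2(\gamma)$, which is convex and weakly compact. Let $\mathcal Y$ be the set of finitely supported priors on $\Omega$. The average risk is linear in the prior and convex in the map. It is lower semicontinuous in norm by Fatou's lemma, and hence weakly lower semicontinuous. So it suffices to bound the Bayes risk of each finitely supported prior by the right side of \eqref{eq:decoder}.

\paragraph{A martingale decomposition.}
Draw $\omega$ from such a prior. Let $B$ be an independent standard Brownian motion in $\R^d$, and put $Z_s=\ell_sv+B_{\ell_s}$. We identify $Z$ with $Z_0/\sqrt{\ell_0}$. For each $s<S$, draw an independent $t_s$ uniformly from $\{0,\dots,h_s-1\}$. Let $V$ consist of the numbers $t_s$ and the first $t_s$ probes of each level $s$. Define
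\[
\mu_s=\E[v\mid V,Z_0,\dots,Z_s]\quad(s\le S),\qquad\mu_{S+1}=v,\qquad w_s=\mu_{s+1}-\mu_s .
\]
The $w_s$ are martingale differences with $\|w_s\|\le2$. Since $\mu_0$ is a randomized function of $(W,Z)$, the Bayes risk is at most $\E\|v-\mu_0\|^2=\sum_{s\le S}\E\|w_s\|^2$. Also $\E\ip{w_s}v=\E\|w_s\|^2$. As $r$ is even, Jensen's inequality gives $(\E\|w_s\|^2)^r\le\E\ip{w_s}v^r$. Because $4e<11$, it is now enough to prove that
\begin{equation}\label{eq:key}
p\,\E\ip{w_s}v^r\le\lambda^r(2p+\rho_s)+2^r\eta,\qquad\lambda\triangleq4e\sqrt{q/\ell_s}.
\end{equation}
Fix $s$ and write $w=w_s$.

\paragraph{Independent directions.}
Let $v'\in\Ball$ be any random vector that is conditionally independent of $(\omega,B)$ given $V$. We claim that
\begin{equation}\label{eq:flat}
\|\ip w{v'}\|_{L_q}\le2\sqrt{q/\ell_s}.
\end{equation}
For $t\le S$, let $\mathcal F_t$ be generated by $V,Z_0,\dots,Z_t$ and $v'$. Let $\mathcal F_{S+1}$ also include $v$. Conditional independence gives $\mu_t=\E[v\mid\mathcal F_t]$. Put $G=\ip{B_{\ell_s}}{v'}/\ell_s$. Since $B$ is independent of $v'$, we have $\|G\|_{L_q}\le\sqrt{q/\ell_s}$. The identity $v=(Z_s-B_{\ell_s})/\ell_s$ gives
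\[
\ip w{v'}=\E[G\mid\mathcal F_s]-\E[G\mid\mathcal F_{s+1}],
\]
and \eqref{eq:flat} follows.

\paragraph{The case $s=S$.}
Draw $\omega'$ from the posterior given $V$, conditionally independently of $(\omega,B)$. Let $v'$ be an atom of $\omega'$ drawn from its weights. Then, as $q\ge r$,
\[
p\,\E\ip wv^r\le\E\,\Mom_\omega(w)\le\E\,\Mom_{\omega'}(w)+2^r\eta=\E\ip w{v'}^r+2^r\eta\le\lambda^r+2^r\eta .
\]
This implies \eqref{eq:key}, since $\rho_S=1$.

\paragraph{The case $s<S$.}
Let $Y$ be probe number $t_s+1$ of level $s$, and let $J$ be its label. Let $(\omega',J',Y')$ have the same conditional law given $V$ as $(\omega,J,Y)$, and be conditionally independent of $(\omega,B)$. Let $\varphi$ clip a real number to $[-\lambda,\lambda]$, and define
\[
F=\prod_{b=1}^r\varphi(\ip w{Y^b}),\qquad F'=\prod_{b=1}^r\varphi(\ip w{Y'^b}).
\]
We compare $\E F$ and $\E F'$ in three steps.

\emph{Step 1: the two expectations are close.} Write $\bar Z=(Z_0,\dots,Z_{s+1})$. Let $W_s$ be all probes of level $s$, and let $V_{-s}$ be the part of $V$ from the other levels. Averaging over $t_s$, and using the chain rule and data processing,
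\[
I(\bar Z;Y\mid V)=\frac{I(\bar Z;W_s\mid V_{-s})}{h_s}\le\frac{I(\bar Z;\omega\mid V_{-s})}{h_s}\le\frac{\ell_{s+1}}{2h_s}.
\]
The last inequality holds because, given $\omega$, the law of $\bar Z$ has divergence $\ell_{s+1}\|v\|^2/2$ from its law at $v=0$. The left side is the divergence between the laws of $(V,\bar Z,Y)$ and $(V,\bar Z,Y')$. By Pinsker's inequality, their total variation distance is at most $\rho_s/2$. Since $w$ is a function of $(V,\bar Z)$ and $|F|,|F'|\le\lambda^r$,
\begin{equation}\label{eq:step1}
\E F'-\E F\le\lambda^r\rho_s .
\end{equation}

\emph{Step 2: clipping hardly affects $F'$.} Put $X_b=\ip w{Y'^b}$. Given $(w,V,\omega')$, the tuple $Y'$ is a probe of $\omega'$, so $\E\prod_bX_b=\E\,\Mom_{\omega'}(w)$. Apply \eqref{eq:flat} to the atom of $Y'$, and Definition~\ref{def:config} to its noise. This gives $\|X_b\|_{L_q}\le4\sqrt{q/\ell_s}=\lambda/e$. Clipping preserves signs and does not increase absolute values, so
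\[
\Big|\prod_bX_b-F'\Big|\le\max_b|X_b|^r\,\mathbf 1\{\max_b|X_b|>\lambda\}\le\lambda^{r-q}\sum_b|X_b|^q .
\]
Taking expectations and using the hypothesis on $\Omega$,
\begin{equation}\label{eq:step2}
\E F'\ge\E\,\Mom_\omega(w)-2^r\eta-r\lambda^re^{-q}.
\end{equation}

\emph{Step 3: clipping removes the target from $F$.} Condition on $(\omega,V,B)$ and on $J=j$. Then $\ip w{Y^b}=u_j+\nu_b$, where $u_j=\ip w{v_j}$ is fixed. The $\nu_b$ are independent and centered, with $\|\nu_b\|_{L_q}\le\lambda/e$. Since $\varphi$ is $1$-Lipschitz,
\[
|\E\varphi(u_j+\nu_b)|\le|u_j|+\E|\varphi(\nu_b)-\nu_b|\le|u_j|+\lambda^{1-q}\E|\nu_b|^q\le|u_j|+\lambda e^{-q}.
\]
The conditional mean $f_j$ of $F$ therefore satisfies $f_j\le\min\{|u_j|+\lambda e^{-q},\lambda\}^r$. In particular,
\[
f_j\le\lambda^r\qquad\text{and}\qquad f_j\le u_j^r+r\lambda^re^{-q}.
\]
In the sum $\sum_jp_jf_j$, apply the first bound to a portion $p$ of the target's weight. Apply the second bound to all the remaining weight. Taking expectations,
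\begin{equation}\label{eq:step3}
\E F\le\E\,\Mom_\omega(w)-p\,\E\ip wv^r+p\lambda^r+r\lambda^re^{-q}.
\end{equation}

Combining \eqref{eq:step1}--\eqref{eq:step3} with $2re^{-q}\le p$ proves \eqref{eq:key}. \qed

\section{Proofs for Section~\ref{sec:optimal}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, suppose that $N_H\le c\,\sigma^2kD$. The assumed range of $m$ gives $\sigma\ge6$, $N_H\le m$ and $(r+2)k\le m$. Hence $Nk\le(r+2)mk\le m^2\le e^{\sigma^2/16}$, and Theorem~\ref{thm:lower}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For the lower bound we may assume that $k$ is even, since a zero vector can be appended. Use the prior of Appendix~\ref{app:lower} with $d=D=\lfloor(k/(200\log k))^{1/(r-1)}\rfloor$. By \eqref{eq:entropy}, some value of $U_r$ has probability at least $e^{-kD/200}$. All tuples with this value have the same tensor. A maximal $\epsilon$-separated subset of them is an $\epsilon$-cover of them. By \eqref{eq:smallball}, it has at least $e^{kD/8-kD/200}$ elements.

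For the upper bound, take a finite family as in the theorem, of size $\mathsf N$. Let $\Omega$ consist of its tuples with uniform weights, every choice of target, and probe noise $\calN(0,I_d/\ell_s)$ at level $s$. Use the schedule \eqref{eq:schedule} with $p=1/k$, and choose $C_0$ so that \eqref{eq:risk} holds with $\varepsilon=\epsilon/12$.

Draw a tuple uniformly from the family. Observe $Q=\lceil3\log(2k)\rceil$ independent copies of $(W,Z^{(1)},\dots,Z^{(k)})$, where $Z^{(j)}\sim\calN(\sqrt{\ell_0}v_j,I_d)$. For each $j$, apply the majority rule to the $Q$ values of $\Psi(W,Z^{(j)})$. With probability at least $1/2$, this estimates every $v_j$ within $\epsilon/2$ and so identifies the tuple.

By convexity, the observations have divergence at most $\frac Q2(r\sum_{s<S}h_s\ell_s+k\ell_0)$ from their law when all atoms are zero. This bounds their mutual information with the tuple, and it is $\tilde O(k^{r/(r-1)})$ by \eqref{eq:budget}. Fano's inequality now gives $\log\mathsf N=\tilde O(k^{r/(r-1)})$.
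\end{proof}

\end{document}
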